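# A Short Proof of the Exact MILP Reformulation of Distributionally Robust Fair Transit Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Xie and Witten showed that their Distributionally robust Fair transit Resource Allocation Model (DrFRAM) is equivalent to a mixed-integer linear program (MILP) when the ambiguity set is a type-∞ Wasserstein ball in a weighted maximum norm. We give a shorter, self-contained proof under the same hypotheses. One induction along a route identifies a worst-case distribution. The loads can then be computed before any optimization, which leaves an assignment MILP with no products of variables, no big-M constants and no second-stage integer variables. Its size is linear in the number of buses. For rational data, the same induction and a closed form for the utilization rate also give an exact MILP whose size is polynomial in the binary length of the input. The closed form yields short proofs of two approximation guarantees of Sun et al. as well.

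*Key words:* Distributionally Robust Optimization, Mixed-Integer Programming, Transit Resource Allocation

## 1. Introduction

When a distancing rule cuts the usable capacity of every bus, an operator with fixed routes must decide how to share its fleet among them. Sun et al. (2023) formulated this decision as DrFRAM. The model penalizes the utilization of the most crowded route and the fraction of passengers left at the worst-served stop, and it hedges against errors in the observed arrival and alighting rates. Its recourse function contains nested ceilings, minima, and a division by a decision variable.

The central result of their paper is that DrFRAM is nevertheless equivalent to an MILP (their Proposition 3 and Section 4; we use the numbering of their manuscript). This is the theorem that we reprove. The main observation is that the second stage contains no decision. Once the capacity of a route is fixed, its loads follow from a recursion that involves no other route. The nonlinear terms can therefore be evaluated in advance.

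### 1.1. Literature Review

The only proof of the reformulation that we know is that of Sun et al. (2023), who take the load recursion from Hadas and Shnaiderman (2012). They quote a description of the Wasserstein ball from Bertsimas et al. (2018) and use several monotonicity properties to find the worst case. They then expand the bus counts in binary, linearize the ceilings and minima, and apply the inequalities of McCormick (1976) to products in every scenario.

The shifted samples and the uncapacitated loads used below are due to Sun et al. They use the uncapacitated loads for valid inequalities and an approximation algorithm, whereas we use them in an exact formula. Aigner et al. (2026) study in general how a cost that is monotone in the scenario reduces a type-∞ Wasserstein problem to a single stochastic program. Comparison with a supersolution, as in Lemma 1, is a standard way to treat monotone recursions.

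Our modeling devices are also standard. Binary variables indexed by complete operating options appear in railway line planning (Claessens et al. 1998), and are a form of the full binarization discussed by Dash et al. (2018). Gupte et al. (2013) study binary expansions for products with an integer variable. Our contribution is to show how little of this machinery DrFRAM needs.

### 1.2. Summary of Main Contributions

All results concern the model and the norm of Sun et al., which are restated in Section 2.

(i) We prove the MILP reformulation from one comparison lemma, without linearizing the recursion (Theorem 1). The whole proof consists of Lemma 1, Proposition 2 and Section 4.1.

(ii) The MILP of Theorem 1 is linear in the fleet size, while that of Sun et al. is logarithmic in it. So that nothing is lost, Theorem 2 gives an exact MILP of polynomial size for rational data. This model does use a binary expansion and big-M constants. However, it needs only one product per route, shared by all scenarios, and one general integer variable per stop and scenario instead of two.

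(iii) We derive their two approximation guarantees from a closed form for the utilization rate (Propositions 3 and 4). As in their paper, the first requires zero weight on abandonment, common alighting rates, and arrival rates within an integer factor of a common vector.

We also include their NP-hardness result, with essentially their reduction. We do not reprove their convex hull descriptions or valid inequalities, which concern the auxiliary variables of their own MILP, and we make no claims about running times.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. Inequalities between vectors are componentwise. Routes, stops, bus types and samples are indexed by $i\in[I]$, $j\in[J_i]$, $k\in[K]$ and $\ell\in[N]$. A constraint is imposed for all values of its free indices.

**Organization.** Section 2 states the model, and Section 3 finds its worst-case distribution. Section 4 proves the reformulations, Section 5 proves the approximation guarantees, and Section 6 concludes.

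## 2. Model Formulation

There are $\eta_k\ge1$ buses of type $k$, each with integer usable capacity $b_k\ge1$. (In Sun et al., $b_k=\lfloor\delta_kc_k\rfloor$.) Route $i$ receives $n_{ik}$ buses of type $k$, and $x_{ik}$ indicates the single type that it uses. The set of allocations is

$$
X=\Big\{(\boldsymbol n,\boldsymbol x):\ \sum_k x_{ik}=1,\ \ n_{ik}\le\eta_kx_{ik},\ \ \sum_i n_{ik}\le\eta_k,\ \ \sum_k n_{ik}\ge1,\ \ x_{ik}\in\{0,1\},\ \ n_{ik}\in\mathbb Z_+\Big\}.
$$

We assume $\sum_k\eta_k\ge I$, so that $X$ is nonempty. Route $i$ has capacity $C_i=\sum_kb_kn_{ik}$, an integer between $1$ and $M:=\max_kb_k\eta_k$.

A scenario $\boldsymbol\xi=(\boldsymbol a,\boldsymbol\lambda)$ gives the alighting proportion $a_{ij}\in[0,1]$ and the number of arrivals $\lambda_{ij}\in\mathbb Z_+$ at each stop. Let $\Xi$ be the set of all scenarios. The loads are

$$
L_{i0}=0,\qquad L_{ij}=\min\big\{C_i,\ \lceil(1-a_{ij})L_{i,j-1}\rceil+\lambda_{ij}\big\}. \tag{1}
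$$

For a weight $\omega\ge0$, the recourse function is

$$
\mathcal Q(\boldsymbol n,\boldsymbol\xi)=\max_{i,j}\frac{L_{ij}}{C_i}+\omega\max_{i,j}\frac{\big(\lceil(1-a_{ij})L_{i,j-1}\rceil+\lambda_{ij}-C_i\big)_+}{\lambda_{ij}}. \tag{2}
$$

The two ratios are the utilization rate and the abandon rate. When $\lambda_{ij}=0$, the numerator of the abandon rate vanishes, and we take the rate to be zero. Sun et al. write (2) as a minimum over the solutions of (1), of which there is exactly one. The model is

$$
\text{(DrFRAM)}\qquad v^*=\min_{(\boldsymbol n,\boldsymbol x)\in X}F(\boldsymbol n),\qquad F(\boldsymbol n):=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\big[\mathcal Q(\boldsymbol n,\tilde{\boldsymbol\xi})\big].
$$

### 2.1. Wasserstein Ambiguity Set

Let $\bar{\mathbb P}$ be the empirical distribution of samples $\bar{\boldsymbol\zeta}^\ell=(\bar{\boldsymbol a}^\ell,\bar{\boldsymbol\lambda}^\ell)\in\Xi$. Fix $\theta\ge0$ and $\gamma>0$, and let

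$$
\|\boldsymbol\xi\|=\max\{\gamma\|\boldsymbol a\|_\infty,\|\boldsymbol\lambda\|_\infty\}.
$$

The set $\mathcal P$ consists of the distributions $\mathbb P$ on $\Xi$ with $W_\infty(\mathbb P,\bar{\mathbb P})\le\theta$. That is, for every $\varepsilon>0$ there is a coupling of $\tilde{\boldsymbol\xi}\sim\mathbb P$ and $\tilde{\boldsymbol\zeta}\sim\bar{\mathbb P}$ with $\|\tilde{\boldsymbol\xi}-\tilde{\boldsymbol\zeta}\|\le\theta+\varepsilon$ almost surely.

## 3. Model Properties

### 3.1. Computational Complexity

The following result of Sun et al. explains why one looks for an MILP. It is proved in Appendix A and is not used elsewhere.

**Proposition 1.** *For each fixed $\omega\ge0$, DrFRAM with data encoded in binary is NP-hard, even if $N=1$, $K=2$ and $\theta=0$.*

### 3.2. A Comparison Lemma and Model Simplification

Fix one route and an integer capacity $C\ge1$, and drop the index $i$. Instead of the load, we follow the number of passengers who want to be on board after stop $j$:

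$$
D_0=0,\qquad D_j=\lambda_j+\big\lceil(1-a_j)\min\{C,D_{j-1}\}\big\rceil. \tag{3}
$$

Thus $L_j=\min\{C,D_j\}$. The largest utilization and abandon rates on the route are

$$
U(C,\boldsymbol\xi)=\min\Big\{1,\max_j\frac{D_j}{C}\Big\},\qquad A(C,\boldsymbol\xi)=\min\{e\ge0:\ D_j\le C+e\lambda_j\ \text{ for all }j\}.
$$

Since $0\le D_j-\lambda_j\le C$, both lie in $[0,1]$. With the route index restored, (2) reads

$$
\mathcal Q(\boldsymbol n,\boldsymbol\xi)=\max_iU_i(C_i,\boldsymbol\xi)+\omega\max_iA_i(C_i,\boldsymbol\xi). \tag{4}
$$

**Lemma 1.** *Let $\boldsymbol\xi,\boldsymbol\xi'\in\Xi$ satisfy $\boldsymbol a'\le\boldsymbol a$ and $\boldsymbol\lambda'\ge\boldsymbol\lambda$. Suppose that integers $D'_0=0,D'_1,\dots,D'_J$ and a number $e\in[0,1]$ satisfy*

$$
\lambda'_j+(1-a'_j)\min\{C,D'_{j-1}\}\ \le\ D'_j\ \le\ C+e\lambda'_j\qquad\text{for all }j\in[J]. \tag{5}
$$

*Then $D_j\le D'_j$ for all $j$, and $A(C,\boldsymbol\xi)\le e$. In particular, $\mathcal Q(\boldsymbol n,\boldsymbol\xi)\le\mathcal Q(\boldsymbol n,\boldsymbol\xi')$ for every allocation.*

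*Proof:* Suppose that $D_{j-1}\le D'_{j-1}$, which holds for $j=1$. By (5), the integer $D'_j-\lambda'_j$ is at least $(1-a_j)\min\{C,D_{j-1}\}$. It is therefore at least the ceiling of that number, which is $D_j-\lambda_j$. This gives $D_j\le D'_j$, completing the induction, and also

$$
D_j-e\lambda_j=(D_j-\lambda_j)+(1-e)\lambda_j\le(D'_j-\lambda'_j)+(1-e)\lambda'_j\le C.
$$

Hence $A(C,\boldsymbol\xi)\le e$. For the last claim, on each route take $D'$ to be the sequence (3) for $\boldsymbol\xi'$ and $e=A(C,\boldsymbol\xi')$, and use (4). □

The cost is thus non-increasing in the alighting rates. Sun et al. use this direction in their Proposition 3, although their Corollary 1 states the opposite one. Following them, define the shifted samples $\widehat{\boldsymbol\xi}^\ell=(\widehat{\boldsymbol a}^\ell,\widehat{\boldsymbol\lambda}^\ell)$ by

$$
\widehat a^\ell_{ij}=(\bar a^\ell_{ij}-\theta/\gamma)_+,\qquad\widehat\lambda^\ell_{ij}=\bar\lambda^\ell_{ij}+\lfloor\theta\rfloor.
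$$

**Proposition 2.** *Every allocation satisfies $F(\boldsymbol n)=\frac1N\sum_\ell\mathcal Q(\boldsymbol n,\widehat{\boldsymbol\xi}^\ell)$.*

*Proof:* Each $\widehat{\boldsymbol\xi}^\ell$ lies in $\Xi$ and within distance $\theta$ of $\bar{\boldsymbol\zeta}^\ell$. So the empirical distribution $\widehat{\mathbb P}$ of the shifted samples belongs to $\mathcal P$, which proves "$\ge$".

Conversely, any $\boldsymbol\xi\in\Xi$ within distance $\theta$ of $\bar{\boldsymbol\zeta}^\ell$ has $\boldsymbol a\ge\widehat{\boldsymbol a}^\ell$ and $\boldsymbol\lambda\le\widehat{\boldsymbol\lambda}^\ell$. By Lemma 1, it costs at most $\mathcal Q(\boldsymbol n,\widehat{\boldsymbol\xi}^\ell)$. Take $\mathbb P\in\mathcal P$ and $\tau\ge0$, and let $S=\{\ell:\mathcal Q(\boldsymbol n,\widehat{\boldsymbol\xi}^\ell)\le\tau\}$. By the definition of $\mathcal P$, the points within distance $\theta+\varepsilon$ of the finite set $\{\bar{\boldsymbol\zeta}^\ell:\ell\in S\}$ have $\mathbb P$-probability at least $|S|/N$. Letting $\varepsilon\downarrow0$ gives

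$$
\mathbb P\{\mathcal Q\le\tau\}\ge|S|/N=\widehat{\mathbb P}\{\mathcal Q\le\tau\}.
$$

Integrating the complementary probabilities over $\tau$ proves "$\le$". □

## 4. Exact MILP Reformulations

We call an MILP an *exact reformulation* of DrFRAM if its feasible points represent precisely the allocations in $X$, and its minimum over the points representing any given allocation is $F(\boldsymbol n)$. The two problems then have the same optimal value and the same optimal allocations.

### 4.1. An Assignment Formulation

An option for a route is a pair $(k,m)$ with $m\in[\eta_k]$, meaning $m$ buses of type $k$. For each route, option and sample, run (3) once to obtain the constants

$$
U^\ell_{ikm}=U_i(mb_k,\widehat{\boldsymbol\xi}^\ell),\qquad A^\ell_{ikm}=A_i(mb_k,\widehat{\boldsymbol\xi}^\ell).
$$

**Theorem 1.** *The following MILP is an exact reformulation of DrFRAM, with $n_{ik}=\sum_mmz_{ikm}$ and $x_{ik}=\sum_mz_{ikm}$:*

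$$
\begin{aligned}
\min_{\boldsymbol z,\boldsymbol E}\quad&\frac1N\sum_\ell\big(E_1^\ell+\omega E_2^\ell\big)\\
\text{s.t.}\quad&\sum_{k,m}z_{ikm}=1,\qquad\sum_{i,m}mz_{ikm}\le\eta_k,\qquad z_{ikm}\in\{0,1\}, &&\text{(6a)}\\
&E_1^\ell\ge\sum_{k,m}U^\ell_{ikm}z_{ikm},\qquad E_2^\ell\ge\sum_{k,m}A^\ell_{ikm}z_{ikm}. &&\text{(6b)}
\end{aligned}
$$

*Proof:* An allocation is a choice of one option per route that uses at most $\eta_k$ buses of each type $k$. These choices are exactly the solutions of (6a). For such a solution, the two sums in (6b) equal $U_i(C_i,\widehat{\boldsymbol\xi}^\ell)$ and $A_i(C_i,\widehat{\boldsymbol\xi}^\ell)$. The least feasible $E_1^\ell$ and $E_2^\ell$ are the maxima of these numbers over $i$. By (4) and Proposition 2, the objective value is then $F(\boldsymbol n)$. □

Model (6) has $I\sum_k\eta_k$ binary variables, whatever the numbers of stops and samples. For the 17 routes and 36 buses in the case study of Sun et al., this number is 612.

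### 4.2. A Formulation of Polynomial Size

If the fleet sizes are encoded in binary, model (6) has only pseudo-polynomial size. To avoid listing the options, we use a closed form for $U$. Define the uncapacitated loads of a route and their peak by

$$
\iota_0=0,\qquad\iota_j=\lambda_j+\lceil(1-a_j)\iota_{j-1}\rceil,\qquad P=\max_j\iota_j.
$$

**Lemma 2.** *We have $U(C,\boldsymbol\xi)=\min\{1,P/C\}$. Moreover, $A(C,\boldsymbol\xi)>0$ if and only if $P>C$.*

*Proof:* The sequences $D$ and $\iota$ agree up to and including the first stop at which $\iota_j>C$. If there is no such stop, then $U=P/C$ and $A=0$. If there is one, then $D_j>C$ at that stop, so $U=1$ and $A>0$. □

Let $P_i^\ell$ be the peak of route $i$ in scenario $\widehat{\boldsymbol\xi}^\ell$, and let $\overline P=\max_{i,\ell}P_i^\ell$. These constants do not depend on the allocation, so a single reciprocal $t_i=1/C_i$ serves all scenarios. With $r$ ranging over $0,\dots,\lfloor\log_2M\rfloor$, consider

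$$
\begin{aligned}
\min\quad&\frac1N\sum_\ell\big(E_1^\ell+\omega E_2^\ell\big)\\
\text{s.t.}\quad&(\boldsymbol n,\boldsymbol x)\in X,\qquad C_i=\sum_kb_kn_{ik}=\sum_r2^ru_{ir}, &&\text{(7a)}\\
&w_{ir}\le t_i,\qquad w_{ir}\le u_{ir},\qquad\sum_r2^rw_{ir}\ge1, &&\text{(7b)}\\
&E_1^\ell\ge\min\{1,P_i^\ell t_i\}, &&\text{(7c)}\\
&\widehat\lambda^\ell_{ij}+(1-\widehat a^\ell_{ij})\min\{C_i,D^\ell_{i,j-1}\}\le D^\ell_{ij}\le C_i+\widehat\lambda^\ell_{ij}E_2^\ell, &&\text{(7d)}
\end{aligned}
$$

where $u_{ir}\in\{0,1\}$, $D^\ell_{ij}\in\mathbb Z_+$, $D^\ell_{i0}=0$, and $t_i,w_{ir},E_1^\ell,E_2^\ell\in[0,1]$.

Constraint (7c) and the left half of (7d) have the form $h\ge\min\{f,g\}$ with $f,g,h$ affine. We write each of them, with its own binary variable $y$, as

$$
h\ge f-By,\qquad h\ge g-B(1-y),\qquad\text{where }B=M+\overline P. \tag{8}
$$

This is equivalent to $h\ge\min\{f,g\}$ whenever $|f-g|\le B$. That bound follows from the other constraints, since $0\le P_i^\ell t_i\le\overline P$, $1\le C_i\le M$ and $0\le D^\ell_{ij}\le C_i+\widehat\lambda^\ell_{ij}\le C_i+\overline P$.

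**Theorem 2.** *Model (7), written with (8), is an MILP and an exact reformulation of DrFRAM. It has $O(IK+I\log M+N\sum_iJ_i)$ variables and constraints. For rational data, it can be constructed in time polynomial in the binary length of the input.*

*Proof:* Fix an allocation. Then (7a) determines $\boldsymbol u$. The largest value allowed for $w_{ir}$ is $t_iu_{ir}$, so (7b) can be satisfied exactly when $t_i\ge1/C_i$. Hence (7c) and Lemma 2 give $E_1^\ell\ge U_i(C_i,\widehat{\boldsymbol\xi}^\ell)$ for all $i$. Constraint (7d) is (5) with $\boldsymbol\xi'=\boldsymbol\xi=\widehat{\boldsymbol\xi}^\ell$, so Lemma 1 gives $E_2^\ell\ge A_i(C_i,\widehat{\boldsymbol\xi}^\ell)$ for all $i$.

Conversely, $E_1^\ell=\max_iU_i(C_i,\widehat{\boldsymbol\xi}^\ell)$ and $E_2^\ell=\max_iA_i(C_i,\widehat{\boldsymbol\xi}^\ell)$ are feasible together with $t_i=1/C_i$ and the sequences (3). By (4) and Proposition 2, the minimum is $F(\boldsymbol n)$.

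The size can be read off from (7). The peaks are computed in polynomial time because the uncapacitated loads never exceed $\sum_j\widehat\lambda^\ell_{ij}$. □

**Remark.** Lemma 1 also verifies the system that Sun et al. linearize. For each route and sample, it has nonnegative integers $L_j,\bar L_{j-1}$ with $L_0=0$, and variables $E_1,E_2\in[0,1]$, subject to

$$
\bar L_{j-1}\ge(1-\widehat a_j)L_{j-1},\quad L_j\ge\min\{C,\bar L_{j-1}+\widehat\lambda_j\},\quad E_1C\ge L_j,\quad\bar L_{j-1}+\widehat\lambda_j\le C+\widehat\lambda_jE_2.
$$

The integers $D'_j=\bar L_{j-1}+\widehat\lambda_j$ satisfy (5) with $e=E_2$. Hence $E_1\ge U$ and $E_2\ge A$, and the true loads attain both bounds.

## 5. Approximation Guarantees

Put $\rho^\ell(\boldsymbol n)=\max_iP_i^\ell/C_i$. By (4) and Lemma 2,

$$
\min\{1,\rho^\ell(\boldsymbol n)\}\ \le\ \mathcal Q(\boldsymbol n,\widehat{\boldsymbol\xi}^\ell)\ \le\ \min\{1,\rho^\ell(\boldsymbol n)\}+\omega\,\mathbb I\{\rho^\ell(\boldsymbol n)>1\}. \tag{9}
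$$

Propositions 4 and 8 of Sun et al. follow from this estimate. The first concerns the scenario decomposition values $v^\ell=\min_X\mathcal Q(\boldsymbol n,\widehat{\boldsymbol\xi}^\ell)$.

**Proposition 3.** *Let $\omega=0$. Suppose that some $\boldsymbol\mu=(\boldsymbol\mu^a,\boldsymbol\mu^\lambda)\in\Xi$ and some positive integer $\alpha$ satisfy $\widehat{\boldsymbol a}^\ell=\boldsymbol\mu^a$ and $\boldsymbol\mu^\lambda\le\widehat{\boldsymbol\lambda}^\ell\le\alpha\boldsymbol\mu^\lambda$ for all $\ell$. Then*

$$
\frac{v^*}{\alpha}\le\min_\ell v^\ell\le\frac1N\sum_\ell v^\ell\le v^*.
$$

*Proof:* As Sun et al. note, $\lceil\alpha q\rceil\le\alpha\lceil q\rceil$, because the right side is an integer that is at least $\alpha q$. By induction on $j$, each uncapacitated load under $\widehat{\boldsymbol\xi}^\ell$ therefore lies between the corresponding load under $\boldsymbol\mu$ and $\alpha$ times that load. Since $\omega=0$, Lemma 2 gives

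$$
\mathcal Q(\boldsymbol n,\boldsymbol\mu)\le\mathcal Q(\boldsymbol n,\widehat{\boldsymbol\xi}^\ell)\le\alpha\,\mathcal Q(\boldsymbol n,\boldsymbol\mu).
$$

With Proposition 2, this yields $v^*\le\alpha\min_X\mathcal Q(\boldsymbol n,\boldsymbol\mu)\le\alpha v^\ell$ for every $\ell$. Finally, an average of minima is at most the minimum of the average. □

The No-one-left policy of Sun et al. chooses an allocation $\bar{\boldsymbol n}$ that minimizes $\sum_\ell\rho^\ell(\boldsymbol n)$. Let $\sigma(\boldsymbol n)$ be the fraction of samples with $\rho^\ell(\boldsymbol n)>1$. By Lemma 2, these are exactly the shifted samples in which some passenger is left behind.

**Proposition 4.** *If $\boldsymbol n^*$ is optimal for DrFRAM and $\underline b=\min_kb_k$, then*

$$
v^*\le F(\bar{\boldsymbol n})\le v^*+\omega\,\sigma(\bar{\boldsymbol n})+\big(\overline P/\underline b-1\big)\,\sigma(\boldsymbol n^*).
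$$

*Proof:* The first inequality holds because $\bar{\boldsymbol n}$ is feasible. For the second, use Proposition 2, (9), the choice of $\bar{\boldsymbol n}$, and the bound $\rho^\ell\le\overline P/\underline b$:

$$
F(\bar{\boldsymbol n})-\omega\,\sigma(\bar{\boldsymbol n})\le\frac1N\sum_\ell\rho^\ell(\bar{\boldsymbol n})\le\frac1N\sum_\ell\rho^\ell(\boldsymbol n^*)\le v^*+\big(\overline P/\underline b-1\big)\,\sigma(\boldsymbol n^*).\qquad\square
$$

## 6. Conclusion

Under the weighted maximum norm, one induction identifies the worst-case distribution of DrFRAM, and tabulating the route costs then gives an exact MILP. When the fleet is too large to tabulate, the same induction and the formula $U=\min\{1,P/C\}$ give an exact MILP of polynomial size. A numerical comparison with the strengthened formulations of Sun et al. remains to be done.

## Appendix A: Proof of Proposition 1

The partition problem asks whether positive integers $p_1,\dots,p_I$ with sum $2\beta$ have a subcollection with sum $\beta$. It is NP-complete (Karp 1972).

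Given an instance, take $N=1$, $\theta=0$, and two bus types with $b_1=b_2=2$ and $\eta_1=\eta_2=\beta$. Let route $i$ have a single stop with $p_i$ arrivals. If it receives $m_i$ buses, its utilization rate is $\min\{1,p_i/(2m_i)\}$. This is at most $1/2$ exactly when $m_i\ge p_i$, and in that case nobody is left behind.

Hence $v^*\le1/2$ if and only if some allocation has $m_i\ge p_i$ for all $i$. There are only $2\beta$ buses, so such an allocation has $m_i=p_i$ and uses every bus. The routes served by type 1 then give a subcollection with sum $\beta$. Conversely, any such subcollection gives an allocation with $m_i=p_i$, by serving its routes with type 1 and the others with type 2. □
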